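# THE QUERY COMPLEXITY OF LOG-CONCAVE SAMPLING UNDER AVERAGE SMOOTHNESS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine, up to logarithmic factors, the cost of sampling a strongly log-concave distribution on $\mathbb R^p$ whose smoothness is known only on average. Let $\varkappa_q$ be the power mean of order $q$ of the Hessian eigenvalues, taken over all directions and over the target distribution, divided by the strong-convexity constant. For every $q\in[1,2]$, order $\varkappa_q^{1/2}p^{1/(2q)}$ first-order queries suffice at fixed accuracy from a warm start, even if the Hessian is unbounded. No algorithm can do better as long as this number is at most $p$. Without a warm start, nearly $p$ queries are necessary even when $\varkappa_q\le 3$ and the mode is known.

## 1 INTRODUCTION

Consider sampling from a density $\pi\propto e^{-f}$ on $\mathbb R^p$, where $f$ is $m$-strongly convex and a query at $x$ returns $f(x)$ and $\nabla f(x)$. Guarantees are traditionally expressed through $\varkappa=M/m$, where $M$ bounds every eigenvalue of $\nabla^2f$ at every point. This parameter can be inflated by a single direction, or by a region that $\pi$ hardly visits. In models such as Poisson regression it is infinite.

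Several works have moved toward averaged parameters. Chen & Gatmiry (2023) analyzed the Metropolis-adjusted Langevin algorithm using $M$ together with a uniform bound on the trace of the Hessian. For Langevin Monte Carlo (LMC), Dalalyan & Karagulyan (2026) replaced $M$ in the discretization error by an average over coordinates. Pedrotti & Whalley (2026) showed that this error is linear in the step size. Anonymous (2026) combined the two improvements, using a constant $M_{\sf av}=m\varkappa_{\sf av}$ averaged over both directions and states. The resulting number of steps for accuracy $\varepsilon$ is of order $\varkappa+(\varkappa\varkappa_{\sf av}p)^{1/2}/\varepsilon$. That note asks whether $\varkappa$ can be removed from the discretization error, as it can for Gaussian targets. This would turn the second term into $(\varkappa_{\sf av}p)^{1/2}/\varepsilon$.

Under worst-case smoothness, much faster algorithms are now available. The proximal bouncy particle sampler of Chen et al. (2026) needs order $\varkappa^{1/2}p^{1/4}$ queries from a warm start. OpenAI (2026) showed that $p^{o(1)}$ queries suffice when $\varkappa=2$, and Guo et al. (2026) extended this to general $\varkappa$. Zhou & Suzuki (2026) ruled out a polylogarithmic bound. All these upper bounds are vacuous when $M=\infty$.

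We study the question behind these works: what does sampling cost, for the best algorithm, when only an average of the curvature is controlled? Our upper bounds, shown in Table 1, contain no worst-case smoothness constant. We also prove matching lower bounds.

**Table 1:** Numbers of queries at fixed accuracy, without logarithmic factors. The first two rows concern the Wasserstein distance, and the last three assume a warm start. The spiked spectrum is $(1,\dots,1,p+1)$.

| Reference | General bound | Spiked spectrum | $M=\infty$, $\varkappa_2=O(1)$ |
|---|---|---|---|
| Pedrotti & Whalley (2026) | $\varkappa p^{1/2}$ | $p^{3/2}$ | $\infty$ |
| Anonymous (2026) | $\varkappa+(\varkappa\varkappa_{\sf av}p)^{1/2}$ | $p$ | $\infty$ |
| OpenAI (2026); Guo et al. (2026) | $\varkappa(\varkappa p)^{o(1)}$ | $p^{1+o(1)}$ | $\infty$ |
| Chen et al. (2026) | $\varkappa^{1/2}p^{1/4}$ | $p^{3/4}$ | $\infty$ |
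| This work, $q=1$ | $(\varkappa_{\sf av}p)^{1/2}$ | $p^{1/2}$ | $p^{1/2}$ |
| This work, $q=2$ | $\varkappa_2^{1/2}p^{1/4}\le(\varkappa\varkappa_{\sf av}p)^{1/4}$ | $p^{1/2}$ | $p^{1/4}$ |

**Notation** We write $\gamma$ for the standard Gaussian measure, $H=\nabla^2f$, and $\Delta$ for the Laplacian. The Euclidean norm is $\|\cdot\|$, and $\|\cdot\|_2$ is the $\mathbb L_2$ norm of a random variable. The total variation and Wasserstein-2 distances are $\mathsf{TV}$ and $\mathsf W_2$. The letters $c,C$ denote positive universal constants, and $c_q,C_q$ may depend on $q$. Their values change from line to line.

## 2 MAIN RESULTS AND DISCUSSION

For $q\ge1$, define

$$M_q=\Big(\frac1p\,\mathbf E_\pi\operatorname{tr}(H^q)\Big)^{1/q},\qquad \varkappa_q=\frac{M_q}{m}.$$

Thus $M_1$ is the constant $M_{\sf av}$ of Anonymous (2026), and $m\le M_1\le M_q\le M$. A *$W$-warm start* is a single draw from an unknown distribution $\nu_0\le W\pi$. The algorithm below is given $m$, $W$, $\varepsilon$ and $M_q$. Any upper bound may be used in place of $M_q$.

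**Theorem 1.** *Let $q\in[1,2]$, and let $f$ be twice continuously differentiable and $m$-strongly convex, with $M_q<\infty$. Let $\varepsilon\in(0,1)$ and $L=\log(e\varkappa_qpW/\varepsilon)$. There is an algorithm which, from any $W$-warm start, returns a point whose law $\nu$ satisfies $\mathsf{TV}(\nu,\pi)\le\varepsilon$ and $\sqrt m\,\mathsf W_2(\nu,\pi)\le\varepsilon$. Its expected number of queries is at most*

$$C_qL^{C_q}\,\frac{W^2}{\varepsilon}\,\varkappa_q^{1/2}p^{1/(2q)}.\tag{1}$$

For $q=1$, this is the rate $(\varkappa_{\sf av}p)^{1/2}/\varepsilon$ suggested by the Gaussian case, now valid for all targets. It is attained by a different algorithm, so it says nothing new about LMC itself. For $q=2$, the inequality $M_2^2\le MM_{\sf av}$ shows that (1) is at most the square root of the LMC bound at fixed accuracy, up to logarithms. As an example, take $f(x)=\|x\|^2/2+\sum_j\exp(u_j^\top x)$ for an unknown orthonormal basis $(u_j)$. Then $M=\infty$, while (1) is of order $p^{1/4}$.

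One may wonder whether subpolynomial algorithms extend to this setting, or whether the warm start can be dropped. Neither is possible. Let $\mathcal F_q(K)$ be the set of $C^\infty$, 1-strongly convex potentials with minimizer $0$ and $M_q\le K$. Call an algorithm *correct* if its output is within $1/10$ of $\pi$ in total variation.

**Theorem 2.** *Let $q\ge1$, and let $p$ be large enough in terms of $q$.*

*(a) Let $K\ge2$. An algorithm that is correct for all $f\in\mathcal F_q(K)$ and all 3-warm starts makes, in the worst case, at least $c\min\{K^{1/2}p^{1/(2q)},p\}/\log^2p$ queries in expectation.*

*(b) An algorithm that receives no initial sample and is correct for all $f\in\mathcal F_q(3)$ makes, in the worst case, at least $c_q\,p/\log^{q+1}p$ queries in expectation.*

Hence the optimal exponent of the dimension, from a warm start, is $1/2$ for bounded mean curvature and $1/4$ for bounded mean-square curvature. Under a uniform bound it is $0$. We do not settle the case $2<q<\infty$, and we do not claim that the dependence on $\varepsilon$ and $W$ is optimal. In particular, the bound of Chen et al. (2026) is polylogarithmic in $1/\varepsilon$, whereas ours is not.

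Our sampler takes its outer structure from Chen et al. (2026), who build on the proximal sampler of Lee et al. (2021). An auxiliary point is reflected, and the position then makes a half-turn around a center computed from an independent conditional draw. Their implementation and analysis rely on $M$. We replace the half-turn, the conditional sampler and the convergence proof.

## 3 KEY LEMMA

The half-turn must send $z$ approximately to $-z$ while preserving a measure $\mu\propto e^{-D}\gamma$. A Metropolis correction would reverse the momentum of the outer chain too often. A bouncy particle avoids this, but its simulation by thinning requires a bound on the bounce rate, which an average does not provide.

The lemma below rests on the observation that the particle need not bounce at its first collision. It may use whichever collision a binary search finds, even one in the past, provided that entries and exits are paired bijectively. The argument is a measure-theoretic form of the involution principle of Garsia & Milne (1981). The reflections are related to those of Neal (2003) and Sherlock & Thiery (2022).

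**Lemma 1.** *Let $D:\mathbb R^p\to\mathbb R$ be convex and $C^2$, and let $\mu\propto e^{-D}\gamma$. Suppose that*

$$A=\mathbf E_\mu\big[\|\nabla D\|^2+\Delta D+\|z\|\,\|\nabla D\|\big]<\infty.$$

*For every $\ell\ge2$ and $n=2^\ell-2$, there is a randomized map $z\mapsto z'$ with the following properties when $z\sim\mu$.*

*(a) The point $z'$ has law $\mu$.*

*(b) The expected number of queries to $D$ is at most $C\ell(1+\mathbf E_\mu\|\nabla D\|)$.*

*(c) There is an event $\mathcal B$ of probability at most $8A/n$ such that, for every $\xi\in\mathbb R^p$,*

$$\mathbf E\big[|\xi^\top(z+z')|\,\mathbb 1_{\mathcal B^c}\big]\le7\,\mathbf E_\mu|\xi^\top\nabla D|.\tag{2}$$

## 4 PROOF OF THE KEY LEMMA

In this section only, $\pi$ is the number $3.14\ldots$. Set $G=d\mu/d\gamma$ and $\theta=\pi/n$. Draw $w\sim\gamma$ and a level $\lambda$ uniform on $(0,G(z))$. The normalizing constant of $G$ cancels in all comparisons below. The law of $(z,w,\lambda)$ is the restriction of $\mathfrak m=\gamma\otimes\gamma\otimes\mathrm{Leb}_{(0,\infty)}$ to $\{\lambda<G(z)\}$. The rotations

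$$z_t=z\cos t+w\sin t,\qquad w_t=-z\sin t+w\cos t$$

preserve $\mathfrak m$. Define bits $b_i=\mathbb 1\{\lambda<G(z_{i\theta})\}$ for $0\le i\le n$, and $b_{-1}=b_{n+1}=0$. Call cell $i\in\{0,\dots,n+1\}$ a *rise* if $(b_{i-1},b_i)=(0,1)$, a *fall* if $(b_{i-1},b_i)=(1,0)$, and *flat* otherwise.

**Matching.** View the $2^\ell$ cells as the leaves of a binary tree, and classify each node in the same way by its two boundary bits. The root is flat. A non-flat node has one flat child and one child of its own type. A flat node has either two flat children, or a rise and a fall.

Starting from a rising leaf, climb to the first flat ancestor, then descend through falling nodes to a leaf. This reads $O(\ell)$ bits. It is a bijection from rises to falls, because the same rule with the two types exchanged inverts it.

**Bounce.** Suppose that cell $i\in\{1,\dots,n\}$ is a fall. Put $t=(i-\frac12)\theta$ and $(u,v)=(z_t,w_t)$. The ends of the cell are $u\cos\frac\theta2\mp v\sin\frac\theta2$, so replacing $v$ by $-v$ turns it into a rise. Let $R$ be the reflection in the hyperplane orthogonal to $\nabla D(u)$, with $R=I$ if this gradient vanishes. Set $v'=Rv$ if this makes cell $i$ a rise, and $v'=-v$ otherwise. Then recover the new $(z,w)$ from $(u,v')$ by the inverse rotation.

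For fixed $(u,\lambda)$, let $E$ be the set of $v$ that give a fall, so that $-E$ is the set that gives a rise. The subset $E_1=\{v\in E:-Rv\in E\}$ is invariant under $-R$. The bounce therefore maps $E_1$ onto $-E_1$ and $E\setminus E_1$ onto $-(E\setminus E_1)$, in both cases by an orthogonal map. It is thus an $\mathfrak m$-preserving bijection from falls to rises at cell $i$.

**The map.** Start at cell $0$, which is a rise, and go to the matched fall. If this is cell $n+1$, return $z'=z_\pi$ for the current trajectory. Otherwise bounce, which creates a rise, and repeat.

**Proof of (a) and (b).** Equip the states $(z,w,\lambda,i)$ with the product of $\mathfrak m$ and the counting measure. Matching and bouncing are injective and preserve this measure, and no bounce produces a state with $i=0$. Consequently, the sets of states reached after different numbers of bounces are disjoint. The expected number of visits to any set of falls is therefore at most its measure.

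By rotation invariance, the falls with $1\le i\le n$ have total measure

$$n\,\mathbf E_{\gamma\otimes\gamma}\big(G(z_0)-G(z_\theta)\big)_+\le n\theta\,\mathbf E_{\gamma\otimes\gamma}\big(-\nabla G(z)^\top w\big)_+=\sqrt{\pi/2}\;\mathbf E_\mu\|\nabla D\|.$$

This proves (b) and almost sure termination. The law of the final state is dominated by the restriction of $\mathfrak m$ to $\{\lambda<G(z_\pi)\}$. Both measures have mass one, so they are equal. This gives (a).

**Proof of (c).** For a fixed cell, write

$$G_\pm(v)=G\big(u\cos\tfrac\theta2\pm v\sin\tfrac\theta2\big)=G(u)\pm\tfrac\theta2\nabla G(u)^\top v+r_\pm(v).$$

The second derivative of $G(z_t)$ is $w_t^\top\nabla^2G(z_t)w_t-z_t^\top\nabla G(z_t)$, and $\nabla^2G=G(\nabla D\nabla D^\top-\nabla^2D)$. Taylor's formula gives $\mathbf E_{\gamma\otimes\gamma}|r_\pm|\le\theta^2A/8$.

The cell is a fall exactly when $\lambda\in[G_+(v),G_-(v))$. Call the fall *regular* if $|\lambda-G(u)|\le\frac\theta2|\nabla G(u)^\top v|$ and $Rv$ gives a rise. The levels that violate the first condition have length at most $|r_+(v)|+|r_-(v)|$. The second condition means $\lambda\in[G_-(Rv),G_+(Rv))$. Since $R$ reverses $\nabla G(u)^\top v$, the levels that violate it have length at most

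$$|r_+(v)|+|r_-(Rv)|+|r_-(v)|+|r_+(Rv)|.$$

Let $\mathcal B$ be the event that an irregular fall is visited. Then $\mathbf P(\mathcal B)\le6n\theta^2A/8\le8A/n$.

The output is minus the final value of $z$, and each bounce changes $z$ by $(v-v')\sin t$. At a regular fall, $|\xi^\top(v-v')|=2|v^\top e|\,|\xi^\top e|$, where $e$ is the unit vector along $\nabla G(u)$. The regular levels have length at most $\theta|\nabla G(u)^\top v|$. Hence the left-hand side of (2) is at most

$$2n\theta\,\mathbf E_{\gamma\otimes\gamma}\big[\|\nabla G(u)\|\,(v^\top e)^2\,|\xi^\top e|\big]=2\pi\,\mathbf E_\mu|\xi^\top\nabla D|.\qquad\square$$

## 5 PROOF OF THEOREM 1

Set $S=p^{1/q}M_q\ge m$, so that $\mathbf E_\pi\|H\|_{\rm op}\le S$ and $\mathbf E_\pi\Delta f\le pS$. In Sections 5.1–5.4, strong convexity is used only through the convexity of $f$ and the Poincaré inequality $\operatorname{Var}_\pi v\le m^{-1}\mathbf E_\pi\|\nabla v\|^2$.

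We use the following standard facts (Brascamp & Lieb, 1976; Bakry et al., 2014).

- Marginals of log-concave functions are log-concave (Prékopa's theorem).
- A density $e^{-U}$ with $\nabla^2U\succ0$ satisfies $\operatorname{Var}v\le\mathbf E[\nabla v^\top(\nabla^2U)^{-1}\nabla v]$ (the Brascamp–Lieb inequality).
- If $\nabla^2U\succcurlyeq I$, then $\operatorname{Var}v\le\mathbf E\|\nabla v\|^2$ and $\mathbf E|v-\mathbf Ev|\le C\,\mathbf E\|\nabla v\|$.

### 5.1 The ideal chain

For $s>0$, let $\mu_{s,y}$ have density proportional to $\exp(-f(x)-\|x-y\|^2/(2s))$. Call $(X,Y)$ an *$s$-pair* if $X\sim\pi$ and $Y-X\sim\mathcal N(0,sI)$ is independent of $X$. In that case $X$ has law $\mu_{s,Y}$ given $Y$, and $(X,2X-Y)$ is again an $s$-pair.

Let $\bar g(y)$ be the mean of $\nabla f$ under $\mu_{s,y}$, and let $V_s(y)=s\,\mathbf E_{\mu_{s,y}}\|\nabla f-\bar g(y)\|^2$. The mean of $\mu_{s,y}$ is $y-s\bar g(y)$. Apply the Brascamp–Lieb inequality to each $\partial_if$, and use $t^2/(1+t)\le t^q$. For an $s$-pair, this gives

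$$\mathbf EV_s(Y)\le\mathbf E_\pi\operatorname{tr}\big[(sH)^2(I+sH)^{-1}\big]\le(sS)^q.\tag{3}$$

Given $g\in\mathbb R^p$, the *frame* $(s,y,g)$ is the change of variables $x=y-sg+\sqrt s\,z$. It turns $\mu_{s,y}$ into $\mu\propto e^{-D}\gamma$, where $D(z)=f(x)-\sqrt s\,g^\top z$ is convex. Moreover,

$$J:=\mathbf E_\mu\|\nabla D\|^2=V_s(y)+s\|g-\bar g(y)\|^2.$$

If $(X,Y)$ is an $s$-pair, the frame $(s,Y,\nabla f(X))$ therefore satisfies

$$\mathbf EJ\le2(sS)^q.\tag{4}$$

Choose

$$\eta=\frac{c\,\varepsilon^2}{W^2LS},\qquad N=\Big\lceil4\sqrt{1+1/(\eta m)}\Big\rceil,$$

and the smallest $n=2^\ell-2\ge pN^2/(\eta S)$, so that $\ell\le CL$. One *round* started at $X_0$ consists of three steps.

1. Draw $Y_1\sim\mathcal N(X_0,\eta I)$, and draw $\tau$ uniformly from $\{1,\dots,N\}$.
2. For $k=1,\dots,\tau$, make a fresh draw $\tilde X_k\sim\mu_{\eta,Y_k}$. Obtain $X_k$ from $X_{k-1}$ by applying Lemma 1 in the frame $(\eta,Y_k,\nabla f(\tilde X_k))$. Set $Y_{k+1}=2X_k-Y_k$.
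3. Draw $Y\sim\mathcal N(X_\tau,\eta I)$ and return a fresh draw from $\mu_{\eta,Y}$.

If $X_0\sim\pi$, then $(X_{k-1},Y_k)$ and $(X_k,Y_k)$ are $\eta$-pairs. In particular, a round preserves $\pi$.

### 5.2 A consequence of near-equality in the Poincaré inequality

The first claim of the next lemma is in the spirit of Courtade & Fathi (2020). The second controls the right-hand side of (2).

**Lemma 2.** *Let all expectations be under $\mu_{1,y}$, and let $v$ be a $C^1$ function with $v$ and $\nabla v$ square-integrable. Put $\xi=\mathbf E\nabla v$ and $d=\mathbf E\|\nabla v\|^2-\operatorname{Var}v$. Then*

$$\operatorname{Var}(v-\xi^\top x)\le2d,\qquad \mathbf E|\xi^\top(\nabla f-\bar g)|\le C\sqrt{d\,\big(V_1(y)+\mathbf E\|H\|_{\rm op}\big)}.$$

*Proof.* Let $\mathfrak L$ be the Langevin generator of $\mu_{1,y}$. For $\chi\in C_c^\infty$ and $u=\nabla\chi$, Bochner's identity and integration by parts give

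$$\mathbf E\|\nabla v-u\|^2+\mathbf E\|\nabla u\|_{\sf F}^2+\mathbf E[u^\top Hu]=d+\mathbf E(v-\mathbf Ev+\mathfrak L\chi)^2.$$

The functions $\mathfrak L\chi$ are dense among centered square-integrable functions (Cordero-Erausquin et al., 2004). Given $d'>d$, we can thus make the left-hand side at most $d'$.

The Poincaré inequality gives $\mathbf E\|u-\mathbf Eu\|^2\le\mathbf E\|\nabla u\|_{\sf F}^2$. It follows that

$$\mathbf E\|\nabla v-\xi\|^2\le\mathbf E\|\nabla v-\mathbf Eu\|^2\le2d',\qquad\mathbf E\|u-\xi\|^2\le d'.$$

A second use of the Poincaré inequality bounds $\operatorname{Var}(v-\xi^\top x)$ by $2d'$.

Put $\omega=\nabla f-\bar g$, which is centered. Both $\mathbf E|(\xi-u)^\top\omega|$ and $|\mathbf E\,u^\top\omega|$ are at most $(d'V_1(y))^{1/2}$. Since $\|Hu\|^2\le\|H\|_{\rm op}\,u^\top Hu$, we also have

$$\mathbf E|u^\top\omega-\mathbf E\,u^\top\omega|\le C\,\mathbf E\|Hu+(\nabla u)\omega\|\le C\sqrt{d'\,\mathbf E\|H\|_{\rm op}}+C\sqrt{d'V_1(y)}.$$

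Add these three bounds and let $d'\downarrow d$. $\square$

### 5.3 Convergence of the ideal chain

We use a Poisson equation as in hypocoercivity (Dolbeault et al., 2015; Cao et al., 2023). In this subsection, rescale space so that $\eta=1$. This replaces $m$ and $S$ by $\eta m$ and $\eta S\le1$. All expectations refer to the stationary chain, with step 2 continued up to $k=N$.

**A discrete Bochner identity.** For a 1-pair, let $T\varphi(y)=\mathbf E[\varphi(X)\mid Y=y]$. The kernel of step 3 is $P=T^*T$, and $0\preccurlyeq P\preccurlyeq I$ on $\mathbb L_2(\pi)$. For a centered $\varphi\in\mathbb L_2(\pi)$, put

$$\psi=T\varphi,\qquad v=P\varphi,\qquad F=\varphi-v.$$

Since $v$ is the Gaussian convolution of $\psi$, the projection of $\psi(Y)$ on affine functions of $Y$, given $X$, is $v(X)+\nabla v(X)^\top(Y-X)$. The residual $r(X,Y)$ satisfies

$$\|r\|_2^2+\|\nabla v\|_2^2=\langle\varphi,(P-P^2)\varphi\rangle.\tag{5}$$

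Together with $m\|v\|_2^2\le\|\nabla v\|_2^2$, this shows that $P\preccurlyeq(1+m)^{-1}I$ on centered functions. Hence every centered $F$ arises in this way, and

$$\|\nabla v\|_2^2\le\|\psi(Y)-\varphi(X)\|_2^2=\langle\varphi,F\rangle\le(N/4)^2\|F\|_2^2.\tag{6}$$

Let $\xi(y)$ and $d(y)$ be the quantities of Lemma 2 for this $v$. Then $\mathbf Ed(Y)=\|\nabla v\|_2^2-\langle\varphi,(P^2-P^3)\varphi\rangle$, and (5) yields

$$\|r\|_2^2+\mathbf Ed(Y)=\langle F,PF\rangle\le\|F\|_2^2.\tag{7}$$

**A telescoping sum.** Put $a_k=\psi(Y_{k+1})-\varphi(X_k)$. Then $a_k-a_{k-1}=\Theta_k+\Xi_k$, where

$$\Theta_k=\psi(Y_{k+1})+\psi(Y_k)-2\varphi(X_k),\qquad\Xi_k=\varphi(X_k)+\varphi(X_{k-1})-2\psi(Y_k).$$

The linear terms cancel in $\Theta_k$, which equals $-2F(X_k)+r(X_k,Y_k)+r(X_k,Y_{k+1})$. Thus

$$\mathbf E[\Theta_k\mid X_k]=-2F(X_k),\qquad\|\Theta_k\|_2\le4\|F\|_2.\tag{8}$$

Let $e_k=X_k+X_{k-1}-2(Y_k-\bar g(Y_k))$ and $\xi_k=\xi(Y_k)$. Using $\varphi=v+F$, the first claim of Lemma 2 and (7), we get

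$$\mathbf E[\Xi_k\mid Y_k]=0,\qquad\|\Xi_k-\xi_k^\top e_k\|_2\le2(1+\sqrt2)\|F\|_2\le5\|F\|_2.\tag{9}$$

We next bound $\xi_k^\top e_k$ in $\mathbb L_1$. In the frame used at step $k$, with $g=\nabla f(\tilde X_k)$, we have $e_k=z+z'-2(g-\bar g)$ and $\nabla D=\nabla f-g$. Given $Y_k$, the vector $g$ has the same law as $\nabla f(X_k)$. Apply (2), the second claim of Lemma 2 and the Cauchy–Schwarz inequality, followed by (3) and (7):

$$\mathbf E\big[|\xi_k^\top e_k|\mathbb 1_{\mathcal B^c}\big]\le C\,\mathbf E\big|\xi_k^\top(\nabla f(X_k)-\bar g(Y_k))\big|\le C\sqrt S\,\|F\|_2.$$

Since $\mathbf E_\mu z=-\mathbf E_\mu\nabla D$, we have $\mathbf E_\mu\|z\|^2\le p+J$. By (4), $\mathbf EA\le Cp$, so $\mathbf P(\mathcal B)\le CS/N^2$. Also $\|\xi_k^\top e_k\|_2\le2\|\xi_k\|_2\le N\|F\|_2$ by (6). The Cauchy–Schwarz inequality on $\mathcal B$ now gives

$$\mathbf E|\xi_k^\top e_k|\le C\sqrt S\,\|F\|_2.\tag{10}$$

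**Decay of the $\chi^2$-divergence.** Suppose that a round starts from a density $h\in[0,W]$ relative to $\pi$. Set $U=h(X_0)-1$, and choose $F$ by $F(X_\tau)=\mathbf E[U\mid X_\tau]$. The density after the round is $1+PF$, which again lies in $[0,W]$. Put

$$\delta_1=\|U-F(X_\tau)\|_2,\qquad\delta_2=\|F(X_\tau)-TF(Y_\tau)\|_2.$$

By orthogonality, $\delta_1^2+\delta_2^2=\|U\|_2^2-\|TF\|_2^2\le\|U\|_2^2-\|PF\|_2^2=:\delta^2$.

The conditional means in (8) and (9) give the identity

$$2\|F\|_2^2=-\frac{\mathbf E[U(a_N-a_0)]}N+\mathbf E\big[(U-F(X_\tau))\Theta_\tau\big]+\mathbf E\big[(U-TF(Y_\tau))\Xi_\tau\big].$$

We bound the three terms by (6), by (8), and by (9)–(10), respectively, using $|U-TF(Y_\tau)|\le W$ in the last. This yields

$$2\|F\|_2\le\tfrac12\|U\|_2+4\delta_1+5(\delta_1+\delta_2)+CW\sqrt S.$$

Since $\|U\|_2\le\|F\|_2+\delta_1$, we obtain, in the original scale,

$$\|U\|_2\le9\delta+CW\sqrt{\eta S}.$$

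For a small enough constant in $\eta$, the last term is at most $\varepsilon/6$. Thus, as long as the $\chi^2$-divergence $\|U\|_2^2$ exceeds $\varepsilon^2/9$, a round multiplies it by at most $1-1/324$. It never increases, and it starts below $W$. After $R_0\le CL$ rounds it is at most $\varepsilon^2/9$.

### 5.4 The conditional draws for $q>1$

It remains to draw from $\mu_{\eta,y}$ independently of the current point. We use approximate rejection sampling, as in Fan et al. (2023). We add a test that certifies its validity and a recursive fallback for when the test fails. The *expected cost on an event* means the expectation of the number of queries times the indicator of that event.

**Lemma 3.** *Let $q>1$, $\eta S\le1$ and $\rho\in(0,1)$. There is a procedure whose output, for each input $(x,y)$, can be coupled with a draw from $\mu_{\eta,y}$ so that the following holds. If the input is an $\eta$-pair, the two coincide on an event of probability at least $1-\rho$, and the expected cost on this event is at most $C_q\log^{C_q}(ep/\rho)$.*

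*Proof.* Set

$$\Lambda=\lceil C_q\log^2(ep/\rho)\rceil,\quad b=\lceil(8\Lambda)^{1/(q-1)}\rceil,\quad B=3b\Lambda,\quad j_*=\lceil\log_2(C\Lambda^2/\rho)\rceil.$$

Then $Bb^{-q}\le1/2$. For $C_q$ large, we also have $pb\le e^\Lambda$ and $B^{j_*+1}e^{-\Lambda}\le c\rho$. A call of depth $j$ works at scale $s=\eta b^{-j}$, in the frame $(s,y,\nabla f(x))$.

*Test.* Evaluate $D$ at $400\Lambda$ independent Gaussian points. The test passes if some interval $[t,t+1/\Lambda)$ contains at least 85% of the values. By the Dvoretzky–Kiefer–Wolfowitz inequality, the empirical and true masses of all intervals differ by at most $0.1$, except with probability $e^{-\Lambda}$.

The Gaussian log-Sobolev and Pinsker inequalities give $\mathsf{TV}(\mu,\gamma)\le\sqrt J/2$. Moreover, $\operatorname{Var}_\mu D\le J$. If $J\le c/\Lambda^2$, some interval of length $1/\Lambda$ therefore has true mass at least $0.95$. By (4), when the input is an $s$-pair, the test fails with probability

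$$P_j\le C\Lambda^2b^{-jq}+e^{-\Lambda}.$$

*If the test passes,* propose $z\sim\gamma$ and accept it with probability $\min\{1,e^{t-1-D(z)}\}$. Make at most $C\Lambda$ trials, and return $x$ if all are rejected.

Suppose that the interval found has true mass at least $3/4$. Each trial then succeeds with probability at least $3e^{-2}/4$. The function $t'\mapsto\gamma(D<t')$ is log-concave by Prékopa's theorem. It is at most $1/4$ at $t$ and at least $3/4$ at $t+1/\Lambda$. Hence $\gamma(D<t-i)\le e^{-\Lambda i}$ for $i\ge1$, and

$$\mu(D<t-1)\le C\sum_{i\ge1}e^{i+1-\Lambda i}\le Ce^{-\Lambda}.$$

The output is thus within $Ce^{-\Lambda}$ of $\mu_{s,y}$ in total variation, whatever $x$ is.

*If the test fails,* return $x$ when $j=j_*$. Otherwise repeat the following $B$ times: draw $y'\sim\mathcal N(x,sI/(b-1))$, put $\bar y=(y+(b-1)y')/b$, and replace $x$ by the output of a call of depth $j+1$ on $(x,\bar y)$.

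With exact subcalls, this is the proximal sampler for $\mu_{s,y}$ with step $s/(b-1)$. If $(x,y)$ is an $s$-pair, each $(x,\bar y)$ is then an $(s/b)$-pair. For an $\alpha$-strongly log-concave target, a proximal step of size $s'$ contracts the $\mathsf W_2$ distance to the target by $(1+\alpha s')^{-1}$ (Chen et al., 2022). Here the factor is $1-1/b$, and the initial squared distance has mean at most $2ps$. The last Gaussian perturbation gives $\mathsf{TV}\le\mathsf W_2/(2\sqrt{s'})$. The mean total variation error is therefore at most $\sqrt{pb}\,(1-1/b)^{B-1}\le e^{-\Lambda}$.

*Error and cost.* Couple each call with an exact draw, by induction from the deepest level. Call it *faithful* if it and all its descendants agree with their exact draws. For an input that is an $s$-pair, let $u_j$ be the probability that a call of depth $j$ is unfaithful. Let $z_j$ be its expected number of descendants on the faithful event. Comparing with exact subcalls gives

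$$u_j\le Ce^{-\Lambda}+Bu_{j+1},\qquad z_j\le BP_j+Bz_{j+1},$$

with $u_{j_*}\le Ce^{-\Lambda}+P_{j_*}$ and $z_{j_*}=0$. Hence $u_0\le CB^{j_*}e^{-\Lambda}+C\Lambda^22^{-j_*}\le\rho$ and $z_0\le CB\Lambda^2$. Each call makes $O(\Lambda)$ queries of its own. $\square$

### 5.5 The conditional draws for $q=1$

The estimates above are not summable when $q=1$. We use instead a smooth version of the epigraph lifting of Kook & Vempala (2025). Integration by parts gives $\mathbf E_\pi\|\nabla f\|^2=\mathbf E_\pi\Delta f\le S$. Put $a=\sqrt S$ and

$$\tilde f(x,t)=at+e^{f(x)-at}.$$

This function is convex on $\mathbb R^{p+1}$. Adding a constant to $f$ only translates $t$, so we may assume that $\int e^{-f}=1$. Under $\tilde\pi=ae^{-\tilde f}$, the variable $x$ has law $\pi$, and $E=e^{f(x)-at}$ is an independent standard exponential variable. A $W$-warm start therefore lifts to a $W$-warm start. Also,

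$$\mathbf E_{\tilde\pi}\Delta\tilde f=\mathbf E_\pi\big[\Delta f+\|\nabla f\|^2\big]+a^2\le3S.$$

The Poincaré constant of a log-concave measure is at most $C$ times the largest variance of a 1-Lipschitz function (Milman, 2009). Write $t=(f(x)-\log E)/a$ and bound the variance in $x$ and in $E$ separately. For a 1-Lipschitz function, this gives at most

$$m^{-1}\mathbf E_\pi(1+\|\nabla f\|/a)^2+a^{-2}\operatorname{Var}(\log E)\le C/m.$$

Sections 5.1–5.3 thus apply to $\tilde f$, with $m$ and $S$ changed by constant factors.

To draw from its conditional law at $(y,y')$, propose from $\mathcal N((y,y'-\eta a),\eta I)$ and accept with probability $\exp(-e^{f(x)-at})$. Repeating until acceptance gives an exact draw. Let $\alpha(y,y')$ be the acceptance rate. For an $\eta$-pair, $(y,y')$ has law $\alpha\,d\mathfrak n$, where $d\mathfrak n=ae^{-ay'+\eta a^2/2}\,dy\,dy'$.

Suppose that $\alpha\ge e^{-j}$ with $j\ge1$. The convex set $\{e^{f(x)-at}\le2j\}$ then has proposal probability at least $e^{-j}/2$. It must therefore come within $r=\sqrt{2\eta j}$ of the proposal mean, which implies

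$$ay'\ge\min_{\|x-y\|\le r}f(x)-ar-\log(2j).$$

Let $I(r)=\int\max_{\|x-y\|\le r}\pi(x)\,dy$. This function is log-concave by Prékopa's theorem, and $I(0)=1$. Steiner's formula for the level sets of $\pi$ and the coarea formula give $I'(0)=\mathbf E_\pi\|\nabla f\|\le a$. Thus $I(r)\le e^{ar}$, and integration in $y'$ yields

$$\mathfrak n(\alpha\ge e^{-j})\le2j\exp\big(\eta S/2+2\sqrt{2\eta Sj}\big).$$

Take $\Lambda=\lceil2\log(C/\rho)\rceil$. The last bound is at most $Ce^{j/2}$, so

$$\mathbf P(\alpha<e^{-\Lambda})\le\sum_{j\ge\Lambda}e^{-j}\,\mathfrak n(\alpha\ge e^{-j-1})\le\rho.$$

The expected cost on the complementary event is $\mathfrak n(\alpha\ge e^{-\Lambda})$. It is at most $C\Lambda$ when $\Lambda\le CL$, by the choice of $\eta$. The conclusion of Lemma 3 therefore holds for $\tilde f$ in this range. We run the chain on $\tilde f$ and keep only $x$, which does not increase the $\chi^2$-divergence.

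### 5.6 End of the proof

Let $\rho_0=c\varepsilon^4/(Wp^2)$. Run $R_0$ rounds, implementing the conditional draws with $\rho=\rho_0/(WR_0(N+1))$. Note that $\log(1/\rho)\le CL$.

From a stationary start, the implemented and ideal chains agree on an event of probability at least $1-\rho_0/W$. By Lemma 1(b), (4) and Sections 5.4–5.5, the expected cost on this event is at most $Q=C_qL^{C_q}N$. A $W$-warm start multiplies the failure probability and this cost by at most $W$. We stop and return the initial point if the cost exceeds $WQ/\rho_0$. The expected cost is then at most $2WQ$, which gives (1).

The initial point and the ideal output both have laws dominated by $W\pi$. Their $\mathbb L_4$ distance is therefore at most $\sigma=CW^{1/4}\sqrt{p/m}$. We also return the initial point if the result lies farther than $\sigma\rho_0^{-1/4}$ from it. The returned point then differs from the ideal output with probability at most $3\rho_0$. Their $\mathbb L_2$ distance is at most $4\sigma\rho_0^{1/4}\le\varepsilon/(2\sqrt m)$.

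Finally, the ideal output has $\chi^2\le\varepsilon^2/9$. Its total variation error is at most $\varepsilon/6$. Talagrand's inequality $m\mathsf W_2^2\le2\,\mathrm{KL}\le2\chi^2$ bounds its Wasserstein error by $\varepsilon/(2\sqrt m)$. $\square$

## 6 PROOF OF THEOREM 2: OPTIMALITY OF THE RATE AND NECESSITY OF A WARM START

We hide directions in a maximum, following Nemirovski & Yudin (1983). By Markov's inequality, it suffices to rule out algorithms with a deterministic budget and error $0.11$. Throughout, $\delta>0$ is a small universal constant, and $C$ does not depend on $\delta$. The integer $k$ tends to infinity with $k=o(p)$.

### 6.1 Hidden directions

Let $\mathbf A$ have independent rows $a_1,\dots,a_k$, uniform on the unit sphere. Let the variables $U_i$ be independent with density $\phi(u)\propto e^{-1/(1-u^2)}$ on $(-1,1)$. Define

$$\Psi(x)=\mathbf E_U\max\Big\{\delta,\ \max_i|a_i^\top x+U_i/k|\Big\},\qquad\mathcal T=\big\{x:\|x\|\ge\sqrt p/4,\ \|\mathbf Ax\|_\infty\le\delta^{5/6}\big\}.$$

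The function $\Psi$ is smooth, even, convex and 1-Lipschitz. It exceeds $\max\{\delta,\|\mathbf Ax\|_\infty\}$ by an amount in $[0,1/k]$.

Write $\Psi(x)=\Phi(\mathbf Ax)$. The gradient of the maximum has $\ell_1$ norm at most one, so integration by parts in each $U_i$ gives $\Delta\Phi\le k\,\mathbf E\max_i|(\log\phi)'(U_i)|\le Ck\log^2k$. Moreover, $\nabla^2\Phi$ is a mixture of matrices $uu^\top$ in which $u$ has at most two nonzero entries. For such $u$, we have $\|\mathbf A^\top u\|^2\le2\|u\|^2$. Therefore

$$\Delta\Psi\le Ck\log^2k.\tag{11}$$

**Lemma 4.** *Consider an algorithm whose input is independent of $\mathbf A$ and which makes $Q\le k/\log k$ queries to $\Psi$.*

*(a) The probability that one of its queries or its output lies in $\mathcal T$ tends to zero.*

*(b) For large $k$, the probability that it outputs two points of $\mathcal T$ at an angle between $30^\circ$ and $150^\circ$ is at most $(C\delta^{5/4})^k$.*

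*Proof.* Condition on the input and on the internal randomness. Say that a query $x$ *reveals* $i$ if $|a_i^\top x|\ge\max\{\delta,\|\mathbf Ax\|_\infty\}-2/k$. Deleting unrevealed indices from the maximum does not change $\Psi$ near $x$.

Suppose that at least $n=\lceil k/4\rceil$ indices are revealed. Record the first $n$ of them and the times at which they are first revealed. There are at most $2^kQ^n$ possible records. For a fixed record, each query up to the last recorded time is a function of the vectors recorded at earlier times.

Two indices revealed by the same query have values $|a_i^\top x|$ that exceed $\delta/2$ and differ by at most $2/k$. The density of $|a_i^\top x|$ is nonincreasing, so it is at most $2/\delta$ beyond $\delta/2$. Each recorded index other than the first of its query thus satisfies this constraint with conditional probability at most $8/(\delta k)$. Since $Q^Q\le e^k$, the total probability is at most

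$$2^kQ^n\Big(\frac8{\delta k}\Big)^{n-Q}\le(2e)^k\Big(\frac8{\delta\log k}\Big)^{k/5}\le\delta^{2k}.$$

Otherwise, the run coincides with the run in which the maximum is restricted to some set of fewer than $k/4$ indices. For each such set, the restricted run is independent of the remaining vectors.

For fixed $\|x\|\ge\sqrt p/4$, we have $\mathbf P(|a_i^\top x|\le t)\le Ct$. For two such points at an angle as in (b), the joint probability is at most $Ct^2$, because planar marginals of $a_i$ have density at most $Cp$. A union bound over the sets gives $2^k(Q+1)(C\delta^{5/6})^{3k/4}$ in case (a), and $2^k(C\delta^{5/3})^{3k/4}$ in case (b). $\square$

### 6.2 Proof of part (a)

Take

$$k=\big\lfloor c\min\{K^{1/2}p^{1/(2q)},p\}/\log p\big\rfloor,\qquad f(x)=\|x\|^2/2+(k/\delta)\Psi(x).$$

By (11), at every point $(\operatorname{tr}H^q)^{1/q}\le p^{1/q}+C\delta^{-1}k^2\log^2k\le Kp^{1/q}$, provided that $c$ is small in terms of $\delta$. Hence $f\in\mathcal F_q(K)$.

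The Gaussian measure of an intersection of symmetric slabs is at least the product of their measures (Šidák, 1967). Thus $\gamma(\|\mathbf Ax\|_\infty\le\delta)\ge(\delta/C)^k$, and

$$d\pi/d\gamma\le(C/\delta)^k\exp(-k\|\mathbf Ax\|_\infty/\delta).\tag{12}$$

Since $\gamma(\|x\|<\sqrt p/4)$ is exponentially small in $p$, this implies $\pi(\mathcal T)\to1$, uniformly in $\mathbf A$.

Run the algorithm from $X_0\sim\pi$, and call its output $X_1$. We show that it must move away from $\pm X_0$, using a hidden restriction of the start as in Zhou & Suzuki (2026). Let $E=\{x:(w^\top x)(w'^\top x)>0\}$, where $w,w'$ are standard Gaussian vectors independent of each other and of everything else. Two points at angle $t\cdot180^\circ$ are separated by $E$ with probability $2t(1-t)$.

Independent draws $X,X'$ from $\pi$ satisfy $\mathbf E(X^\top X')^2\le p$ and lie in $\mathcal T$ with probability tending to one. They are therefore asymptotically orthogonal. It follows that $\mathbf E[2\pi(E)\pi(E^c)]\to1/2$, so $\pi(E)\to1/2$ in probability. With probability tending to one, both $\pi(\cdot\mid E)$ and $\pi(\cdot\mid E^c)$ are thus 3-warm.

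Correctness for these two starts implies that $X_1\in\mathcal T$ with probability at least $0.89-o(1)$. It also implies that $E$ separates $X_0$ from $X_1$ with probability at least $0.39-o(1)$. Now $2t(1-t)$ is at most $1/2$ everywhere and at most $5/18$ outside $[1/6,5/6]$. The angle between $X_0$ and $X_1$ therefore lies between $30^\circ$ and $150^\circ$ with probability at least $1/2-o(1)$.

The event in Lemma 4(b) thus has probability at least $1/3$ for the pair $(X_0,X_1)$. On the other hand, (12) lets us replace $X_0$ by a Gaussian vector independent of $\mathbf A$, at the price of a factor $(C/\delta)^k$. With at most $k/\log k$ queries, the probability is therefore at most $(C\delta^{1/4})^k\to0$. This contradiction proves (a). $\square$

### 6.3 Proof of part (b)

Take $\alpha=C_q\delta^{-2}\log p$ and $k=\lfloor p/(8\alpha)^q\rfloor$. Let $f=\mathbf E_U\max_{0\le j\le2}(F_j+U_j)$, where

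$$F_0=\frac{\|x\|^2}2+\frac p8,\qquad F_1=\|x\|^2+\frac\alpha2\|\mathbf Ax\|^2,\qquad F_2=\|x\|^2+\alpha k(\Psi^2-2\delta^2).$$

This function is smooth, even and 1-strongly convex, and $f\ge F_1$. On the set $\mathcal G=\{\|x\|^2>p/3,\ \|\mathbf Ax\|_\infty<\delta/2\}$ we have $f=F_1$.

Under the Gaussian law $\pi_*\propto e^{-F_1}$, each $a_i^\top x$ has variance at most $1/\alpha$, and the covariance equals $I/2$ on the kernel of $\mathbf A$. Hence $\pi_*(\mathcal G^c)\le2ke^{-\alpha\delta^2/8}+e^{-cp}$. In particular, $\pi\le2\pi_*$ and $\pi(\mathcal T)\ge\pi(\mathcal G)\to1$.

With probability tending to one, $\|\mathbf A\|_{\rm op}\le2$. Then $(\operatorname{tr}H^q)^{1/q}\le2p^{1/q}+4\alpha k^{1/q}\le\frac52p^{1/q}$ on $\mathcal G$. Everywhere, $\|H\|_{\rm op}\le p^C(1+\|x\|^2)$. By the Cauchy–Schwarz inequality, $\mathcal G^c$ contributes at most $1$ to $\mathbf E_\pi\operatorname{tr}H^q$ when the constant in $\alpha$ is large. Thus $f\in\mathcal F_q(3)$.

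The term $F_1$ can affect the answer at $x$ only if $F_1\ge\max\{F_0,F_2\}-2$. The comparison with $F_2$ forces $\|\mathbf Ax\|_\infty^2\le5\delta^2$. The comparison with $F_0$ then forces $\|x\|\ge\sqrt p/4$. Until the algorithm queries a point of $\mathcal T$, all its answers can therefore be computed from queries to $\Psi$.

By Lemma 4(a), with at most $k/\log k$ queries the output lies in $\mathcal T$ with probability $o(1)$. This contradicts $\pi(\mathcal T)\to1$. Since $k/\log k\ge c_qp/\log^{q+1}p$, the proof is complete. $\square$

## REPRODUCIBILITY STATEMENT

The results involve no experiments. Apart from the standard results quoted in the text, every step is proved in Sections 4–6.

## AI USE STATEMENT

The results, proofs and text were produced by an AI system. They have not been independently refereed or formally verified.

## REFERENCES

Anonymous. A note on Wasserstein-2 error of Langevin Monte Carlo under strong log-concavity. Submitted to ICLR 2027, 2026.

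D. Bakry, I. Gentil, and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 22, 1976.

Y. Cao, J. Lu, and L. Wang. On explicit $L^2$-convergence rate estimate for underdamped Langevin dynamics. *Arch. Ration. Mech. Anal.*, 247, 2023.

F. Chen, S. Chewi, J. Lu, and M. S. Zhang. Accelerated high-accuracy sampling from a warm start via the proximal bouncy particle sampler. arXiv:2609.06905, 2026.

Y. Chen, S. Chewi, A. Salim, and A. Wibisono. Improved analysis for a proximal algorithm for sampling. In *COLT*, 2022.

Y. Chen and K. Gatmiry. A simple proof of the mixing of Metropolis-adjusted Langevin algorithm under smoothness and isoperimetry. arXiv:2304.04095, 2023.

D. Cordero-Erausquin, M. Fradelizi, and B. Maurey. The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. *J. Funct. Anal.*, 214, 2004.

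T. Courtade and M. Fathi. Stability of the Bakry–Émery theorem on $\mathbb R^n$. *J. Funct. Anal.*, 279, 2020.

A. S. Dalalyan and A. Karagulyan. Improved guarantees for Langevin Monte Carlo with average smoothness. arXiv:2605.31413, 2026.

J. Dolbeault, C. Mouhot, and C. Schmeiser. Hypocoercivity for linear kinetic equations conserving mass. *Trans. Amer. Math. Soc.*, 367, 2015.

J. Fan, B. Yuan, and Y. Chen. Improved dimension dependence of a proximal algorithm for sampling. In *COLT*, 2023.

A. M. Garsia and S. C. Milne. A Rogers–Ramanujan bijection. *J. Combin. Theory Ser. A*, 31, 1981.

W. Guo, B. Yuan, Y. He, J. Liang, M. Tao, and Y. Chen. Subpolynomial-query proximal sampling beyond log-concavity. arXiv:2611.03442, 2026.

Y. Kook and S. S. Vempala. Sampling and integration of logconcave functions by algorithmic diffusion. In *STOC*, 2025.

Y. T. Lee, R. Shen, and K. Tian. Structured logconcave sampling with a restricted Gaussian oracle. In *COLT*, 2021.

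E. Milman. On the role of convexity in isoperimetry, spectral gap and concentration. *Invent. Math.*, 177, 2009.

R. M. Neal. Slice sampling. *Ann. Statist.*, 31, 2003.

A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

OpenAI. Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, github.com/openai/math, 2026.

F. Pedrotti and P. A. Whalley. Wasserstein mixing time of the unadjusted Langevin algorithm. arXiv:2608.02430, 2026.

C. Sherlock and A. H. Thiery. A discrete bouncy particle sampler. *Biometrika*, 109, 2022.

Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. *J. Amer. Statist. Assoc.*, 62, 1967.

H. Zhou and T. Suzuki. Towards the query complexity of sampling under strong log-concavity and log-Sobolev inequalities. arXiv:2611.05813, 2026.
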